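# A Deterministic Abortable Lock with O(log log n) Worst-Case and O(1) Amortized RMR Complexity for the CC and DSM Models, Using Fetch&Add

Claude

*Autonomous unpublished manuscript*

## Abstract

An *abortable* lock lets a waiting process give up within a bounded number of its own steps. Jayanti and Jayanti designed a deterministic abortable lock with $O(1)$ amortized remote memory reference (RMR) complexity in both the cache-coherent (CC) and distributed shared memory (DSM) models. A single attempt on their lock can still be very expensive. For $n$ processes and $\Theta(\log n)$-bit words, the best worst-case bound we know of is $O(\log n/\log\log n)$, due to Alon and Morrison for CC and to Katzan and Morrison for both models.

We give a deterministic abortable lock with $O(\log\log n)$ worst-case and $O(1)$ amortized RMR complexity in both models. It assumes that $n$ is known, and uses read, write, Compare&Swap, Fetch&Store and Fetch&Add on $O(n)$ shared words of $\Theta(\log n)$ bits. It is starvation-free and satisfies Airline First Come First Served. Exiting takes $O(1)$ steps and aborting takes $O(\log\log n)$ steps.

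We also show that Fetch&Add cannot be dropped. With only the other four instructions, every deterministic abortable lock with this fairness property has worst-case RMR complexity $\Omega(\log n)$ in the CC model. The bound rises to $\Omega(n)$ if aborting takes $O(1)$ steps.

## 1 Introduction

In Dijkstra's *mutual exclusion problem* [5], asynchronous processes share a lock that only one of them may hold at a time. On a multiprocessor, the main cost of a lock is its traffic on the interconnect. This is measured in *remote memory references* (RMRs), under one of two models.

In the *DSM model*, each shared word lies in the partition of one process, and an access by any other process is an RMR. In the *CC model*, a read leaves a copy of the word in the reader's cache, and any other operation on the word destroys all its copies. Every operation except a read of a cached word is then an RMR.

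Ordinary mutual exclusion takes $O(1)$ RMRs in both models [17]. Scott and Scherer [19] introduced locks that also allow a waiting process to time out. Jayanti and Jayanti [11] asked whether these *abortable* locks can match the constant bound, and showed that they can in the amortized sense. Amortization promises nothing to an individual process, which may have to skip over all the others that have left. This leads to the question:

> *How few RMRs can an abortable lock guarantee to every attempt, and can it do so while keeping constant amortized cost?*

Earlier sublogarithmic locks traverse a tree whose degree is about the word size, and so pay $O(\log n/\log\log n)$ on logarithmic words [1, 14]. Like them, we use Fetch&Add. We lower the worst case to $O(\log\log n)$ and keep the amortized cost constant.

Section 2 defines the problem, reviews earlier work and states our results. Section 3 presents the algorithm, Section 4 proves it correct, and Section 5 bounds its cost. The appendices contain the supporting proofs and the lower bound.

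## 2 Specification, Earlier Work, and Main Results

### 2.1 The abortable mutual exclusion problem

There are $n\ge 2$ processes, named $1,\dots,n$. A *step* is one operation on a shared $w$-bit word, together with any local computation. The operations are read, write, Compare&Swap (CAS), Fetch&Store (FAS) and Fetch&Add (FAA). FAS and FAA return the old value of the word. Logarithms are binary unless a base is shown.

A process leaves its Remainder section by entering the Try section. From there it normally proceeds to the Critical Section (CS), the Exit section, and back to the Remainder. The environment may send it an *abort signal*, visible only to that process. A signalled process may instead go from Try to the Abort section and then to the Remainder. Each trip out of the Remainder is an *attempt*, and it is *successful* if it goes through the CS.

Following [10, 11], an abortable lock must satisfy four properties.

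- **Mutual Exclusion.** No two processes are in the CS together.
- **Wait-Free Exit.** The Exit section takes a bounded number of steps.
- **Wait-Free Abort.** A signalled process reaches the Remainder within a bounded number of its own steps, not counting any spent in the CS. The bound is called the *abort-time*.
- **Starvation-Freedom.** Call a run *fair* if every process leaves the CS whenever it enters, and keeps taking steps while in Try, Exit or Abort. In a fair run, every attempt that does not abort enters the CS.

A lock has *Fast Abort* if its abort-time is $O(1)$.

For fairness, the Try section starts with a *doorway* of boundedly many steps. Cut the sequence of attempts of a process after each successful attempt, and call the pieces *passages*. The following condition is from [11]. We make explicit that it protects only a process that does not give up.

- **Airline First Come First Served (AFCFS).** Suppose that an attempt $\rho$ does not abort, and completes its doorway before a passage $\pi$ of another process begins. Then $\pi$ does not enter the CS before $\rho$ does.

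Ordinary First Come First Served (FCFS) has "attempt" in place of "passage", and implies AFCFS.

### 2.2 Worst-case and amortized complexity

The *worst-case RMR complexity* of a lock is the supremum of the number of RMRs in one attempt, over all runs. Its *amortized RMR complexity* is the supremum, over finite runs, of the total number of RMRs divided by the number of attempts begun.

### 2.3 Earlier work

| Algorithm | Primitives | Worst case | Amortized | DSM | Space | Order | Fast Abort |
|---|---|---|---|---|---|---|---|
| Jayanti [10] | CAS | $O(\log n)$ | $O(\log n)$ | ✓ | $O(n)$ | FCFS | |
| Alon, Morrison [1] | FAA, CAS | $O(\frac{\log n}{\log\log n})$ | $O(\frac{\log n}{\log\log n})$ | | $O(n^2)$ | | |
| Jayanti, Jayanti [11] | FAS | $\Omega(n)$ in CC | $O(1)$ | ✓ | $O(n)$ | AFCFS | ✓ |
| Katzan, Morrison [14] | FAA, CAS | $O(\frac{\log n}{\log\log n})$ | $O(\frac{\log n}{\log\log n})$ | ✓ | $O(\frac{n\log^2 n}{\log\log n})$ | | |
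| *This paper* | FAA, FAS, CAS | $O(\log\log n)$ | $O(1)$ | ✓ | $O(n)$ | AFCFS | |

*Table 1. Deterministic abortable locks. Bounds that depend on the word size are shown for $w=\Theta(\log n)$. The entry $\Omega(n)$ follows from Theorem 2.2.*

Table 1 lists the closest results. For general $w$, the bounds of [1] and [14] are $O(1+\log_w n)$. The lock of [14] also tolerates crashes and adapts to contention, which we do not attempt.

Two randomized locks for the CC model are also relevant. Pareek and Woelfel [18] obtain $O(\log n/\log\log n)$ expected RMRs against a weak adversary. Giakkoupis and Woelfel [7] obtain $O(1)$ expected amortized RMRs.

On the lower-bound side, Attiya, Hendler and Woelfel [3] prove $\Omega(\log n)$ for locks that use read, write and CAS. That bound does not hold once FAS is allowed [17]. For *recoverable* locks on logarithmic words, Chan, Giakkoupis and Woelfel [4] prove $\Omega(\log n/\log\log n)$ with arbitrary single-word operations. Our algorithm shows that this barrier does not apply to abortable locks.

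### 2.4 Our results

Let
$$\lambda=1+\log\max\{1,\ \log_w n\}.$$
For $w=\Theta(\log n)$ we have $\lambda=\Theta(\log\log n)$.

**Theorem 2.1.** *There is a constant $\gamma$ such that, for every $n$ and every $w\ge\gamma\log n$, there is a deterministic $n$-process abortable lock using read, write, CAS, FAS and FAA on $O(n)$ shared $w$-bit words, with these properties.*

1. *In both the CC and DSM models, its worst-case RMR complexity is $O(\lambda)$ and its amortized RMR complexity is $O(1)$.*
2. *It satisfies AFCFS.*
3. *Its doorway and Exit section take $O(1)$ steps, and its abort-time is $O(\lambda)$.*

The worst-case bound is essentially the logarithm of the previous one, at every such word size. Runs may be arbitrarily long, and no variable grows without bound.

The theorem keeps the amortized cost, space, fairness and constant-time exit of [11]. Unlike that lock, ours needs to know $n$, uses more instructions than FAS, and lacks Fast Abort. The next theorem shows that more instructions are necessary.

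**Theorem 2.2.** *Consider a deterministic abortable lock for $n\ge3$ processes that satisfies AFCFS and uses only read, write, CAS and FAS, on words of any size. Suppose that in the CC model every attempt makes at most $R$ RMRs, of which at most $r$ follow an abort signal. Then*
$$R\cdot 3^{r}\ge n-2 .$$
*In particular $R\ge(1-o(1))\log_3 n$, and Fast Abort forces $R=\Omega(n)$.*

Theorem 2.2 is proved in Appendix C. We do not settle whether a constant worst case is possible with FAA on logarithmic words.

## 3 An O(log log n) Algorithm for CC and DSM

### 3.1 The main ideas

**Finding the first waiter.** Waiting processes hold tickets smaller than $n$. As in [10, 12], a shared *registry* reports the smallest ticket, and a procedure Promote hands the lock to its holder. Our registry uses the recursion of van Emde Boas [6]. Keys are split into clusters, and a summary records which clusters are nonempty. To cost $O(\log\log n)$, an update must make only one recursive call, even under concurrency.

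We achieve this by postponing work. The process that empties a cluster spends its call on the summary, and may leave one dead item inside the cluster. The next two arrivals in that cluster store their keys in two special words, so neither needs a call for its own key. The first uses its call to restore the summary. The second uses its call to remove the dead item.

**Letting the registry settle.** While it is being updated, the registry may answer "unknown". To ensure progress we group attempts into *epochs*, and serve only the epoch that has most recently closed to new arrivals. The registry of that epoch receives finitely many updates, so it eventually answers. Batching also keeps the tickets bounded, as in Taubenfeld's bakery algorithm [20]. A process that aborts and returns within one epoch reuses its ticket, much as it reclaims its queue position in [11, 16].

**Paying for the registry.** An attempt first competes for an internal copy of the lock of [11], with a budget of $\lceil\lambda\rceil$ loop iterations. It moves to the registry only if the budget runs out. The iterations already spent then pay for the registry operations, and their amortized number is constant. This is a fast-path/slow-path design in the sense of [15].

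### 3.2 Building blocks

We use two published results.

**Fact 3.1** (Jayanti and Jayanti [11]). *There is a deterministic abortable lock $J$, using read, write and FAS, with the following properties.*

- **(J1)** *It has two common words and $O(1)$ words per process, each holding a constant or an address. A process initializes its own words when it joins. The doorway, the Exit section and an abort take $O(1)$ steps.*
- **(J2)** *After the doorway, the Try section is one step followed by a loop. An iteration has $O(1)$ steps and at most one busy-wait. The wait is on a flag in the waiter's partition, to which other processes only write true. A run with $A$ attempts completes $O(A)$ iterations.*
- **(J3)** *Suppose that $x$ holds $J$ while another process $y$ is in the Try section, past its doorway. Then $x$ began its first attempt before $y$ completed that doorway.*

The last sentence of (J2) follows from the amortized CC bound of [11], since each iteration contains a FAS. Property (J3) is the queue-order statement in the proof of their Theorem 4.2.

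To *reset* $J$ is to write the initial values into its two common words. To *leave* $J$ is to exit it if one holds it, and to abort from it otherwise.

An *LL/SC variable* supports three operations. LL returns its value. VL by $p$ returns true if and only if no SC has succeeded since $p$'s latest LL. SC by $p$ succeeds, and writes its argument, under that same condition.

**Fact 3.2** (Jayanti and Petrovic [13], bounded construction). *An $O(\log n)$-bit LL/SC variable has a linearizable implementation from read, write and CAS on $O(n)$ words of $O(\log n)$ bits, with $O(1)$ steps per operation.*

We use two such variables and treat their operations as atomic.

The third building block is new. A *registry* for $b$-bit keys has three operations:

- Insert$(k)$ creates an *item* with key $k$ and returns a *handle* for it. Different items may have the same key.
- Delete$(g)$ removes the item with handle $g$. The *usage rule* is that each item is deleted at most once, by any process, after its Insert has returned.
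- Peek() returns $\bot$, a key, or $\infty$. We order these values by $\bot<0<1<\dots<\infty$.

An item is *present* from the return of its Insert to the call of its Delete. It is *outstanding* from the call of its Insert to the return of its Delete.

Let $\beta\ge1$ be the largest integer such that $2^\beta$ counters with range $[0,3n^2]$ fit in a word. For $b\le\beta$, the registry is one word holding a counter for each key, in the manner of the bit masks of [1, 14]. Insert and Delete add $\pm1$ by FAA, and a handle encodes the key. Peek returns the first key with a nonzero counter, or $\infty$ if there is none.

For $b>\beta$ we use Algorithm 1. A key is written $k=(h,\ell)$, with a high part $h$ of $\lfloor b/2\rfloor$ bits and a low part $\ell$ of $\lceil b/2\rceil$ bits. The value nil is encoded as 0, and handles are nonzero.

**Algorithm 1: the registry, code for process p.**

```
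Shared variables
  BUSY = 0;  MIN = ∞;  SUMMARY: a registry for high parts
  for each high part h:
     SUB[h]: a registry for low parts
     PARK[h][0] = PARK[h][1] = ∞
     W[h]: one word with fields (c, a, z, s) = (0, 0, nil, nil)

Insert(k):  Begin(); g ← Add(k); End(); return g
Delete(g):  Begin(); Remove(g); End()
Peek():     read MIN, and report any mark ⊥_q as ⊥

Begin()
r1   FAA(BUSY, 1)
r2   MIN ← ⊥_p

End()
r3   FAA(BUSY, −1)
r4   MIN ← ⊥_p
r5   if BUSY = 0 then CAS(MIN, ⊥_p, Evaluate())

Add(k), where k = (h, ℓ)
r6   (c, a, z, s) ← FAA(W[h], (1, 1, 0, 0))           // old value
r7   if a ≥ 2 then return (k, 2, SUB[h].Insert(ℓ))
r8   PARK[h][a] ← ℓ
r9   if a = 0 then { s ← SUMMARY.Insert(h); FAA(W[h], (0, 0, 0, s)) }
r10  if a = 1 and z ≠ nil then SUB[h].Delete(z)
     return (k, a, nil)

Remove((k, role, g)), where k = (h, ℓ)
r11  if role < 2 then PARK[h][role] ← ∞
     d ← (−1, −1, 0, 0) if role = 2, else (−1, 0, 0, 0)
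r12  (c, a, z, s) ← FAA(W[h], d) + d                   // new value
     z' ← z if a = 1, else g
r13  if c = 0 and CAS(W[h], (0, a, z, s), (0, 0, z', nil))
        then SUMMARY.Delete(s)
r14  else if g ≠ nil then SUB[h].Delete(g)

Evaluate()
r15  h ← SUMMARY.Peek();  if h is not a key then return ∞
r16  ℓ ← min(PARK[h][0], PARK[h][1])
r17  if W[h].a ≥ 2 then ℓ ← min(ℓ, SUB[h].Peek())
     return (h, ℓ) if ℓ is a key, else ∞
```

In W[$h$], the field $c$ counts the items of cluster $h$, and $a$ identifies the first two arrivals. The field $z$ holds the handle of the dead item, and $s$ holds the handle of the cluster's item in the summary.

Confirming a zero count by CAS, as at Lines r12–r13, is the technique of the sticky counter in [2]. Caching a minimum at each node follows Jayanti's $f$-arrays [9].

**Theorem 3.3.** *Let $b=\lceil\log n\rceil$ and $w\ge\gamma\log n$, for a sufficiently large constant $\gamma$. Suppose that the usage rule is obeyed and at most $n$ items are outstanding at any time. Then:*

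- **(P1)** *If an item with key $k$ is present, Peek returns a value at most $k$.*
- **(P2)** *If no Insert or Delete is in progress, Peek returns the least key of a present item, or $\infty$ if there is none.*

*Peek takes one step, Insert and Delete take $O(\lambda)$ steps, and the registry occupies $O(n)$ words.*

The proof is in Appendix A.

### 3.3 The lock, line by line

Algorithm 2 keeps the epoch number modulo 4. Epoch $e$ uses *room* $e\bmod 4$, which consists of the variables with that index. All room indices are taken modulo 4.

A process checks for the abort signal only at the starred lines. It does so before each step of Line 7 and before each read of GO[$p$]. If the signal has arrived, it jumps to the Abort section.

**Algorithm 2: the abortable lock, code for process p.**

```
Shared variables
  EPOCH = 0, OWNER = nil:  LL/SC variables
  GO[p] = false for each p (in DSM, in p's partition)
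  for each room i ∈ {0, 1, 2, 3}:
     PINS[i] = NEXT[i] = QUEUED[i] = 0;  HEAD[i] = ⊥
     READY[i][0..n−1] = nil
     J[i]: a copy of J;  REG[i]: a registry for ⌈log n⌉-bit keys

Local variables kept between attempts:  seen, new, t, owed = false

Epoch()
1    if this is p's first call, or not VL(EPOCH), then
        { seen ← LL(EPOCH); new ← true }
     return seen

Section Try
2    I ← ∅
     while (i ← Epoch()) ∉ I do { FAA(PINS[i], 1); I ← I ∪ {i} }
3    for each j ∈ I − {i} do FAA(PINS[j], −1)
4    if new then { new ← false; NEXT[i+2] ← 0; reset J[i+2];
                   t ← FAA(NEXT[i], 1); join J[i] }
5    FAA(QUEUED[i], 1); execute the doorway of J[i]    // doorway ends
6    Promote()
7*   continue the Try section of J[i] until J[i] is acquired
        or ⌈λ⌉ iterations have been completed
8    if J[i] was acquired then HEAD[i] ← t
9    else { g ← REG[i].Insert(t); leave J[i]; FAA(QUEUED[i], −1) }
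10*  if owed then { wait till GO[p]; GO[p] ← false; owed ← false }
11   READY[i][t] ← p; Promote()
12*  wait till GO[p]; GO[p] ← false
13   Withdraw()

Section Exit
14   if LL(OWNER) = p then SC(OWNER, nil)
15   FAA(PINS[i], −1); Promote()

Section Abort
16   Withdraw()
17   if Epoch() ≠ i then
18      if LL(OWNER) = nil then SC(OWNER, nil)
19      if LL(OWNER) = p then { owed ← true; SC(OWNER, nil) }
20   FAA(PINS[i], −1); Promote()

Withdraw()
21   READY[i][t] ← nil
22   if this attempt executed Line 9 then REG[i].Delete(g)
23   else { if this attempt wrote HEAD[i] then HEAD[i] ← ⊥;
            leave J[i]; FAA(QUEUED[i], −1) }

Promote()
24   j ← Epoch()
     if PINS[j−1] = 0 and NEXT[j] > 0 then SC(EPOCH, j+1)
25   if LL(OWNER) ≠ nil then return
26   j ← Epoch() − 1
27   if QUEUED[j] = 0 then u ← ∞ else u ← HEAD[j]
28   u ← min(u, REG[j].Peek())
29   if 0 ≤ u < n and (q ← READY[j][u]) ≠ nil
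        and VL(EPOCH) and SC(OWNER, q) then
30      GO[q] ← true
```

Conditions are evaluated from left to right, stopping as soon as the outcome is known.

At Lines 2–3, $p$ joins the current epoch. It keeps one unit in that room's PINS counter, which stops the room from being recycled. On its first visit to an epoch, $p$ prepares the room needed two epochs later and draws a ticket (Line 4). It then competes for the internal lock. If it wins within its budget, it shows its ticket in HEAD, and otherwise it moves to the registry (Lines 5–9). Finally it declares itself ready and waits to be made the owner (Lines 11–12).

Promote first tries to advance the epoch. It then looks for the smallest ticket shown in the closed room, and offers the lock to its holder. If the internal lock has users but no winner has shown a ticket, then $u=\bot$ and no offer is made.

An aborting process cancels any offer in progress at Line 18. If it has already been made the owner, it releases the lock at Line 19. In that case a write to GO[$p$] may still be on its way. The flag *owed* makes $p$ absorb this write at Line 10 before it declares itself ready again, so late writes cannot accumulate.

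## 4 Proof of Correctness

Let $E$ be the number of successful SCs on EPOCH so far. *Epoch $e$* is the period during which $E=e$. A call of Epoch() takes effect at its successful VL or at its LL.

An attempt *joins* the epoch in which its last call of Epoch() at Line 2 takes effect. It is a *member* of that epoch from then until its FAA at Line 15 or 20. By convention, epoch $-1$ has no members. The next two lemmas are proved in Appendix B.

**Lemma 4.1.**

- (a) *While epoch $e$ has a member, $E\in\{e,e+1\}$.*
- (b) *When epoch $e$ begins, its room has NEXT = QUEUED = 0, HEAD = $\bot$, all READY entries nil, no outstanding item in REG, and a reset copy of $J$ that nobody is using. While $E\in\{e,e+1\}$, only members of $e$ modify these variables.*
- (c) *A process draws a ticket exactly in its first attempt in each epoch that it joins. The tickets of an epoch are $0,1,2,\dots$ in the order drawn, and are less than $n$.*

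Each epoch therefore runs a fresh instance of $J$, to which Fact 3.1 applies. An attempt inserts at most one registry item and deletes it before finishing, so Theorem 3.3 applies too. HEAD is set and cleared only by the holder of $J$. Hence it is always $\bot$ or that holder's ticket.

A *grant* is a successful SC at Line 29, and its *ring* is the subsequent write at Line 30. Its *window* runs from the granter's LL at Line 25 up to, but not including, the grant. Throughout the window OWNER is nil, and no SC on OWNER succeeds.

Since the VL at Line 29 succeeded, the granter's reads of the room at Lines 27–29 all fall in one epoch, say $e+1$. They concern the room of epoch $e$. By Lemma 4.1, the name read from READY was written by an attempt that joined $e$. We say that the grant is *for* this attempt.

**Lemma 4.2.** *Let $\alpha$ be an attempt of process $q$.*

- (a) *There is at most one grant for $\alpha$.*
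- (b) *If there is one, it follows $\alpha$'s write at Line 11. OWNER then equals $q$ until $\alpha$ resets it at Line 14 or 19, and $\alpha$ does not finish without doing so.*
- (c) *$\alpha$ gets past Line 12 only after a grant for $\alpha$.*
- (d) *If $\alpha$ is waiting at Line 10, or is waiting at Line 12 after a grant for it, then GO[$q$] is true or some process is about to set it at Line 30.*

**Corollary 4.3.** *Algorithm 2 satisfies Mutual Exclusion.*

*Proof.* By Lemma 4.2(b,c), OWNER equals $q$ whenever $q$ is in the CS. ∎

**Theorem 4.4.** *Algorithm 2 satisfies AFCFS, with Lines 2–5 as its doorway.*

*Proof.* Let $\rho$ be an attempt of process $y$ that does not abort, and that completes its doorway before passage $\pi$ of process $q$ begins. Suppose that an attempt $\alpha$ in $\pi$ enters the CS before $\rho$ does. Let $e$ be the epoch that $\alpha$ joins, and consider the grant for $\alpha$.

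The granter reads the room during epoch $e+1$, hence after $\rho$'s doorway. At that time $\rho$ is still a member of its epoch, which is at most $e$. By Lemma 4.1(a), its epoch is exactly $e$.

Moreover, $\rho$ has not got past Line 12 by the end of the window. Otherwise OWNER would equal $y$ at that point, by Lemma 4.2(b,c). So $\rho$ has not begun Withdraw.

Call a ticket of epoch $e$ *early* if it was drawn before $\rho$ completed its doorway. The ticket of $y$ is early. A successful attempt finishes only after its epoch has ended, so all attempts of $q$ in epoch $e$ lie in one passage, namely $\pi$. Thus $q$'s ticket exceeds every early ticket.

We claim that after Line 28 the granter's value $u$ is at most some early ticket. There are two cases.

- Suppose that $\rho$ completed an Insert before the granter's Peek. Then its item is present during the Peek, and (P1) gives the claim.
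- Otherwise, throughout the granter's Line 27, $\rho$ is counted in QUEUED and has not begun to leave $J$. The granter therefore reads HEAD. It obtains $\bot$ or the ticket of a process $x$ that holds $J$. If $x=y$, this ticket is early. If $x\ne y$, it is early by (J3), because $x$ drew it before its first attempt on this instance of $J$.

So $u$ is not $q$'s ticket. But $\alpha$ writes only the READY entry indexed by that ticket, a contradiction. ∎

### 4.1 Proof of starvation freedom

**Theorem 4.5.** *Algorithm 2 satisfies Starvation-Freedom.*

*Proof.* Fix a fair run, and call an attempt *stuck* if it never finishes. Suppose that some attempt $\rho$ is stuck. By Lemma 4.2(d), every wait at Line 10 ends. So every stuck attempt stays forever at Line 7 or Line 12.

By Lemma 4.1(a), $E$ has a final value $F$. Let $j=(F-1)\bmod 4$. Call the following steps *relevant*:

- successful SCs on EPOCH or OWNER;
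- FAAs on PINS[$j$];
- the drawing of the first ticket of epoch $F$;
- updates of QUEUED, HEAD or READY by members of $F-1$, and all steps of their Inserts and Deletes.

There are finitely many relevant steps. Only finitely many attempts join epochs before $F$. Each receives at most one grant, and they are the only attempts that receive grants or execute Lines 14, 18 or 19. Also, each increment of PINS[$j$] follows its own call of Epoch() that took effect before epoch $F$.

Let $\tau$ be the last relevant step. The final value of OWNER is nil, since by Lemma 4.2(b,d) and fairness every grant is followed by a reset of OWNER. Hence $\tau$ is not a grant.

Every relevant step other than a grant or an SC on EPOCH is followed by a call of Promote by the same process, at Line 6, 11, 15 or 20. The only wait that can intervene is the one at Line 10, which ends. An SC on EPOCH is followed by the rest of its own call of Promote. So some process executes Promote from Line 25 onward after $\tau$. Unless $\tau$ is an SC on EPOCH, some process executes all of Promote after $\tau$.

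*Case 1: some member of $F-1$ is stuck.* After $\tau$, the members of $F-1$ are exactly its stuck attempts, and no update of REG[$j$] is in progress. Those stuck at Line 12 have set their READY entries.

If a member is stuck at Line 7, then by the starvation freedom of $J$, some member holds $J$ forever. That member is stuck at Line 12 and has written HEAD[$j$]. It follows that if the final value of QUEUED[$j$] is positive, then HEAD[$j$] is the ticket of a member stuck at Line 12.

If the final value of QUEUED[$j$] is zero, every stuck member has an item present in REG[$j$]. In either situation, every present item belongs to a member stuck at Line 12.

By (P2), a process that executes Lines 25–29 after $\tau$ therefore computes the ticket of such a member. It finds the READY entry set, and its VL and SC succeed. This is a relevant step after $\tau$, a contradiction.

*Case 2: no member of $F-1$ is stuck.* Then $\rho$ joined epoch $F$, so a ticket was drawn in that epoch. Hence $\tau$ is not an SC on EPOCH, and a whole call of Promote follows $\tau$. This call finds PINS[$j$] $=0$ and NEXT[$j+1$] $>0$, and advances the epoch. That contradicts the choice of $F$. ∎

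## 5 Complexity Analysis

**Theorem 5.1.** *For $w\ge\gamma\log n$, Algorithm 2 uses $O(n)$ shared words.*

*Proof.* The two LL/SC variables, the four copies of $J$, the four registries and the arrays each take $O(n)$ words. The counters PINS, NEXT and QUEUED stay in $[0,n]$. Names, tickets and addresses take $O(\log n)$ bits. ∎

**Lemma 5.2.** *In either model, an attempt that has completed $m$ iterations at Line 7 has made $O(1+m)$ RMRs.*

*Proof.* Every busy-wait, inside or outside $J$, is on a flag in the waiter's partition, so it is free in DSM. Other processes only write true to the flag, which ends the wait. It therefore costs at most two RMRs in CC. By (J2), Line 7 costs $O(1+m)$.

The loop at Line 2 runs at most four times, because $I$ grows each time. Promote takes $O(1)$ steps and is called at most three times. Apart from Line 7, the waits, and at most one Insert and one Delete, the attempt thus takes $O(1)$ steps.

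The Insert and Delete cost $O(\lambda)$, and they occur only when $m=\lceil\lambda\rceil$. ∎

*Proof of Theorem 2.1.* Mutual Exclusion, AFCFS and Starvation-Freedom were proved in Section 4, and the space bound is Theorem 5.1.

Since $m\le\lceil\lambda\rceil$, Lemma 5.2 gives worst-case RMR complexity $O(\lambda)$.

Now consider a finite run with $A$ attempts. Each makes at most one attempt on an instance of $J$. Summing (J2) over the instances shows that $O(A)$ iterations are completed in total. By Lemma 5.2, the run has $O(A)$ RMRs.

The doorway and the Exit section contain no wait and no registry update, so they take $O(1)$ steps. A signalled process abandons any wait at once. It performs at most one Insert, one Delete and $O(1)$ other steps, so the abort-time is $O(\lambda)$. ∎

## Appendix A. Proof of the Registry Theorem

We first treat the fields of each word as unbounded integers, and bound them at the end. We prove (P1) and (P2) by induction on $b$, assuming only the usage rule. They are immediate for $b\le\beta$, so let $b>\beta$.

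**Generations.** Fix a cluster $h$. An item of this cluster *arrives* at Line r6. It is *counted* from then until Line r12 of its Delete, and $c$ is the number of counted items.

The successful CASes at Line r13 cut time into *generations*. Such a CAS requires $c=0$, so each item is counted within a single generation. By induction on the steps of a generation,
$$a=\min\{2,\ \text{arrivals so far in this generation}\}+(\text{number of counted items of role 2}).\tag{1}$$
In particular, the first two arrivals get roles 0 and 1, and all later arrivals get role 2.

By (1), the value computed at Line r12 has $a\ge1$. It has $a\ge2$ if the deleted item has role 2, which is exactly when $g\ne$ nil.

**The recursive calls obey the usage rule.** We give each handle returned by a recursive Insert one *keeper* at a time, and check that only the keeper deletes it.

A handle returned by SUMMARY.Insert($h$) is kept first by the inserting process. From the FAA at Line r9, it is kept by the field $s$.

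When a CAS at Line r13 succeeds, the word has $c=0$ and $a\ge1$. So the role-0 item of the current generation has arrived and is no longer counted. Its Insert has therefore returned, and $s$ holds its summary handle. The CAS clears $s$ and passes this handle to the process, which deletes it.

This reasoning uses only the value of W[$h$] at the moment of the CAS. It remains valid if the process executed Line r12 in an earlier generation.

A handle returned by SUB[$h$].Insert is kept by the role-2 item for which it was created. It passes to the process that begins Remove on that item. This process either deletes it at Line r14, or stores it in $z$ by a successful CAS.

The field $z$ keeps its handle as long as $a\le1$. The handle then passes to the process that inserts the role-1 item, which deletes it at Line r10.

No handle is lost at Line r13. If the CAS succeeds with $a=1$, then $g=$ nil and $z$ is preserved. If it succeeds with $a\ge2$, any handle in the old $z$ has already been passed on.

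The induction hypothesis therefore applies to SUMMARY and to every SUB[$h$].

**Lemma A.1.** *If no Add or Remove of this registry is in progress during a call of Evaluate, the call returns the least key of a counted item, or $\infty$ if there is none.*

*Proof.* At such a time, $c=0$ implies $a=0$ in every cluster. Otherwise the last change to W[$h$] was made at Line r12, and the CAS that followed it would have succeeded.

No process is a keeper at such a time. So SUMMARY has one present item with key $h$ for each cluster $h$ that has a counted item, and no other present items. No recursive update is in progress. By (P2), Line r15 finds the first nonempty cluster, or returns $\infty$ if there is none.

An item of role $v<2$ writes its low part to PARK[$h$][$v$], and its Delete later writes $\infty$ there. Both writes occur while the item is counted, and at most one item of role $v$ is counted at a time. So Line r16 accounts for exactly the counted items of roles 0 and 1.

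If $a\le1$, then by (1) no item of role 2 is counted. If $a\ge2$, then $z$ keeps no handle, so the present items of SUB[$h$] correspond exactly to the counted items of role 2. Line r17 accounts for these by (P2). ∎

**Proof of (P1).** If MIN holds a mark, Peek returns $\bot$ and there is nothing to prove. Suppose that at time $\tau$ it holds a value $v$ that is not a mark. If Line r2 has never been executed, then $v=\infty$ and no item is present.

Otherwise $v$ was written by the CAS of some process $p$ at Line r5. Only $p$ writes $\bot_p$, so nobody executed Line r2 between $p$'s Line r4 and that CAS. Nobody executed it between the CAS and $\tau$ either.

When $p$ read BUSY $=0$, no operation was between Lines r1 and r3. Hence no Add or Remove is in progress at any time from that read until $\tau$. By Lemma A.1,
$$v\ \text{ is the least key of an item counted at time }\tau,\text{ or }\infty\text{ if there is none}.\tag{2}$$
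Every present item is counted, so (P1) follows.

**Proof of (P2).** Suppose that no update is in progress at time $\tau$. The counted items are then exactly the present ones. By (2), it suffices to show that MIN does not hold a mark. This is clear if no update has occurred.

Otherwise let $p$ be the process that executed Line r4 last. Every operation begun before $\tau$ executed Lines r1–r3 before that step, so $p$ read BUSY $=0$. No other process's CAS can replace $\bot_p$. Thus $p$'s CAS succeeded, and no mark has been written since.

**Field widths.** Consider a registry and one of its children in the recursion. Each outstanding item of the child is in one of three situations:

- it is being inserted, kept or deleted by a process, with at most one such item per process;
- it is kept by one of the parent's at most $n$ words W[$h$];
- it is kept by an outstanding item of the parent.

So the bound on outstanding items grows by at most $2n$ per level. There are at most $n$ levels, and the bound never exceeds $3n^2$. This covers the base-case counters and $c$, and (1) gives $a\le c+2$.

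A handle consists of a $b$-bit key, $O(1)$ further bits, and possibly a handle for $\lceil b/2\rceil$-bit keys. It therefore has $O(b)$ bits. For large enough $\gamma$, all fields of W[$h$] fit in one word. No field overflows or becomes negative, so one FAA performs each fieldwise addition.

**Time.** An update takes $O(1)$ steps and makes at most one recursive update. The recursion has depth $\lceil\log\max\{1,b/\beta\}\rceil$.

If $w\ge\log^2 n$, then $\beta=\Omega(\log w)$, so the depth is $O(\lambda)$. If $w<\log^2 n$, then $\lambda=\Omega(\log\log n)$, and the depth is at most $\lceil\log b\rceil=O(\lambda)$.

**Space.** A registry for $b$-bit keys takes at most $5\cdot2^b-9$ words. This holds in the base case. For the inductive step, put $H=2^{\lfloor b/2\rfloor}\ge2$ and $L=2^{\lceil b/2\rceil}$. The space is at most
$$2+3H+(5H-9)+H(5L-9)=5\cdot2^b-7-H\le5\cdot2^b-9 .$$
Since $2^b<2n$ at the top level, this proves Theorem 3.3. ∎

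## Appendix B. Proofs of the Epoch and Grant Lemmas

**Proof of Lemma 4.1.**

(a) A member of $e$ added its unit to PINS[$e\bmod4$] before joining, and it removes the unit when its membership ends. Advancing $E$ from $e+1$ to $e+2$ requires reading zero from that counter during epoch $e+1$. This cannot happen while $e$ has a member.

(b) Apart from PINS, the room of $e$ is modified in two ways. Members of epochs congruent to $e$ modulo 4 use it, and members of epochs congruent to $e+2$ reset it. While $E\in\{e,e+1\}$, part (a) allows members only in epochs $e-1$, $e$ and $e+1$. This proves the second assertion.

We prove the first assertion by induction on $e$. By (a), all earlier users of the room have ended their membership when epoch $e$ begins. Each of them has left $J$ and undone its changes to QUEUED, HEAD, READY and REG, at Line 9 or in Withdraw.

For $e\le1$, NEXT and $J$ still have their initial values. For $e\ge2$, the advance from $e-2$ to $e-1$ followed a read of a positive NEXT during epoch $e-2$. By induction, a member of $e-2$ had drawn a ticket, and it had reset the room of $e$ first. By (a), the only modifications of NEXT and $J$ in that room between this reset and the start of epoch $e$ are further resets.

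Words of $J$ left over from its previous instance do no harm. A process reinitializes its own words and local variables when it joins, and until then the new instance holds no address of those words.

(c) In a process's first attempt, *new* is true at Line 4. After Line 4 of any attempt, *new* is false, and the process's latest LL of EPOCH lies in the epoch it has just joined. The flag becomes true again exactly when a later call of Epoch() finds that $E$ has changed.

So *new* is true at the next execution of Line 4 if and only if the process has joined a later epoch. The rest follows because NEXT starts the epoch at zero and each process increments it at most once. ∎

**Proof of Lemma 4.2.** Every SC on OWNER by a process $x$ follows an LL by $x$ that returned nil or $x$. Hence once OWNER equals $q$, only $q$ can change it. It does so at Line 14 or 19, and that SC succeeds. Call this step a *release*.

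Suppose that there are two grants for $\alpha$. The window of the second begins after a release that follows the first. This release comes after $\alpha$'s Line 11, and therefore after $\alpha$ erases its READY entry at Line 21. The second granter then cannot have read that entry. This proves (a).

Next suppose that $\alpha$ joins epoch $e$, that it aborts, and that there is a grant for it. We claim that $\alpha$ executes Line 19, and does so after the grant.

The granter read $\alpha$'s entry during epoch $e+1$ and before $\alpha$'s Line 21. So $\alpha$'s test at Line 17 is true, and the window begins before $\alpha$'s Line 18. If the window contained all of Line 18, the LL there would return nil. The SC there would then either succeed, or fail because another SC had succeeded. Neither is possible inside a window. This proves the claim.

Say that $q$ *consumes* a ring when it reads true from GO[$q$] and resets it. We prove (b)–(d) by induction over the attempts of $q$, together with this invariant:

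> When an attempt of $q$ begins, every grant for its earlier attempts has occurred and been released. All their rings have been consumed if *owed* is false, and all but one if *owed* is true.

The invariant holds for the first attempt. Suppose that it holds when $\alpha$ begins.

If $\alpha$ waits at Line 10, there is exactly one unconsumed ring, which gives (d) for that line. If $\alpha$ aborts before Line 11, there is no grant for it. It then does not find its name in OWNER, and the invariant is preserved.

Otherwise $\alpha$ reaches Line 11 with *owed* false, GO[$q$] false and no earlier ring pending. From then on, only the ring of a grant for $\alpha$ can set GO[$q$] during $\alpha$. This gives (c) and the rest of (d).

If $\alpha$ gets past Line 12, it has consumed the ring of its only grant, and it releases at Line 14. If it aborts instead, the claim shows that it finds its name in OWNER at Line 19 exactly when there is a grant for it. In that case it releases and sets *owed*, leaving one ring unconsumed. In all cases (b) holds and the invariant is preserved. ∎

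## Appendix C. Proof of the Lower Bound

We prove Theorem 2.2. A late arrival may enter the CS only after learning that every earlier waiter has left. We schedule the aborts so that this information spreads slowly, using rounds in the manner of Jayanti's lower bound for shared objects [8].

**The run.** Let $V=\{1,\dots,n-2\}$. Process $n-1$ runs alone into the CS. Each process of $V$ then completes its doorway and pauses, and process $n-1$ completes its Exit section. Call the resulting configuration $C$.

Now signal every process of $V$ and run these processes in rounds. Any of them that enters the CS leaves it at once.

In round 0, each process performs cached reads until it is about to make an RMR or has reached the Remainder. This terminates by Wait-Free Abort.

In round $k\ge1$, each process not yet in the Remainder performs its pending RMR. The operations on a word that holds $v$ at the start of the round are ordered as follows:

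1. reads, and CASes that would leave $v$ unchanged;
2. the other CASes, of which the first changes the word and the rest fail;
3. writes and FASes.

The round ends with cached reads, as in round 0.

After round $r$, all of $V$ is in the Remainder. Process $n$ now runs alone until it enters the CS, which it must by Starvation-Freedom. Let $\sigma$ be the sequence of steps from $C$ to this point.

**Dependencies.** A *modifier* is a write, a FAS, or a CAS that changes its word. For a step $s$ of $\sigma$, let $s^-$ be the previous step of the same process in $\sigma$. Let $s^*$ be the last modifier of the same word before $s$ in $\sigma$. Define sets of steps by
$$\mathrm{See}(s)=\{s\}\cup\mathrm{See}(s^-)\cup\mathrm{Put}(s^*),$$
$$\mathrm{Put}(s)=\begin{cases}\{s\}\cup\mathrm{See}(s^-)&\text{if $s$ is a write or FAS,}\\ \mathrm{See}(s)&\text{if $s$ is a CAS.}\end{cases}$$
A term that refers to a nonexistent step is empty. Let $K=\mathrm{See}(f)$, where $f$ is the last step of process $n$. Write $\|X\|$ for the number of processes of $V$ that have a step in $X$.

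**Lemma C.1.** $\|K\|\le R\cdot3^r$.

*Proof.* A cached read $s$ follows an earlier read of the same word by the same process, with no modifier in between. So either $s^*$ does not exist, or $\mathrm{Put}(s^*)\subseteq\mathrm{See}(s^-)$. A cached read thus brings in no other process.

We show by induction that $\|\mathrm{See}(s)\|\le3^k$ for every step $s$ of round $k$. This holds for $k=0$.

Let $k\ge1$. A write or FAS $m$ of round $k$ has $\|\mathrm{Put}(m)\|\le3^{k-1}$. For a modifying CAS $m$ of round $k$, our ordering puts $m^*$, if it exists, in an earlier round. So $\|\mathrm{Put}(m)\|\le2\cdot3^{k-1}$. Modifiers of earlier rounds satisfy this bound as well. Hence every RMR $s$ of round $k$ has
$$\|\mathrm{See}(s)\|\le3^{k-1}+2\cdot3^{k-1}=3^k,$$
and the cached reads that follow preserve the bound.

Finally, each of the at most $R$ RMRs of process $n$ brings in at most $3^r$ processes, and its cached reads bring in none. ∎

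**Lemma C.2.** *Starting from $C$, signal the processes of $V$ that have a step in $K$. Then the steps of $K$, in their order in $\sigma$, form a legal execution in which process $n$ enters the CS.*

*Proof.* Call $s\in K$ *exact* if the term $\mathrm{See}(s)$ occurs when the definition of $K$ is unfolded. The definitions give three facts:

- If $s\in K$, then all earlier steps of its process in $\sigma$ are in $K$ and are exact.
- Every step of $K$ that is not exact is a write or a FAS.
- If $s$ is exact and $s^*$ exists, then $s^*\in K$.

We show by induction along $K$ that each step is issued with the same arguments as in $\sigma$, and that each exact step finds the same value in its word. By the second fact, these two statements imply that modifiers of $\sigma$ leave the same values as before, and that the other steps of $K$ change nothing.

The arguments of a step $s$ are the same because its process is deterministic and all its earlier steps were exact. Now let $s$ be exact. If $s^*$ exists, it is in $K$ and leaves the same value as in $\sigma$, and no step of $K$ between $s^*$ and $s$ changes the word. If $s^*$ does not exist, the word still has its value from $C$. This completes the induction.

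All steps of process $n$ are exact, so it enters the CS. ∎

Suppose that $R\cdot3^r<n-2$. By Lemma C.1, some $x\in V$ has no step in $K$. In the execution of Lemma C.2, $x$ is never signalled, and it completed its doorway before process $n$ began its first passage. Yet process $n$ enters the CS before $x$, contrary to AFCFS.

Hence $R\cdot3^r\ge n-2$. Taking $r=R$ gives $R\ge(1-o(1))\log_3n$. Under Fast Abort we may take $r=O(1)$, which gives $R=\Omega(n)$. ∎
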